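\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bbr}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\E}{\mathbf E}
\newcommand{\rr}{\mathbf r}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Def}{\operatorname{Def}}
\newcommand{\HS}{\mathrm{HS}}

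\begin{document}

\title{\bf The exact number of views for efficient estimation\\ in computerized tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Sobolev function supported in a symmetric convex body is observed through $n$ noisy values of its Radon transform. We find the exact asymptotics of the minimax robust risk over all sequential designs, and we determine, with the exact constant, how many directions are necessary and sufficient to attain it. This number is governed by a packing-type constant of the central sections of the body. For balls in dimensions $3$, $9$ and $25$ it is the Nyquist count divided by the density of the hexagonal, $E_8$ and Leech packing, respectively. A fixed design and a model selection procedure attain the bound without knowing the smoothness or the noise level. In the plane, and for the three-dimensional cube, we also find the exact minimax risk of fixed designs with fewer directions.
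\end{abstract}

\section{Introduction}

This paper is about the tomography regression model
\begin{equation}\label{model}
y_l=R(S)(\nu_l,s_l)+\xi_l,\quad 1\le l\le n,
\qquad R(S)(\nu,s)=\int_{\nu^\perp}S(s\nu+y)\,dy .
\end{equation}
The image $S:\bbr^d\to\bbr$, $d\ge2$, vanishes outside a known convex body $K=-K$, the $\nu_l$ are unit vectors, and the errors $\xi_l$ are i.i.d. Their law belongs to the family $\mathcal P$ defined by
\[
\E\,\xi_1=0,\qquad \E\,\xi_1^2\le\sigma^2,\qquad \E\,\xi_1^4\le\varsigma,
\]
where $\varsigma\ge3\sigma^4>0$. The robust risk of an estimator $\wt S$ is
\[
\cR^*(\wt S,S)=\sup_{P\in\mathcal P}\E_P\|\wt S-S\|^2 ,
\]
where $\|\cdot\|$ is the $L_2$ norm.

The statistician also chooses the design $(\nu_l,s_l)_{l\le n}$. It is \emph{fixed} if it is nonrandom, and \emph{sequential} if each point may depend on the earlier observations and on an independent randomization. A pair $\pm\nu$ occurring in the design is called a \emph{view}. For a Sobolev ball $W$, defined in \eqref{W} below, put
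\begin{equation}\label{minimax}
\cR_n(N)=\inf\,\sup_{S\in W}\cR^*(\wt S,S),
\end{equation}
where the infimum is over all estimators and all sequential designs that use at most $N$ views. We write $\cR^{\rm fix}_n(N)$ when only fixed designs are allowed. Thus $\cR_n(n)$ is the best risk that $n$ measurements can give.

Fourdrinier and Pergamenshchikov \cite{FP} proved sharp oracle inequalities for the robust risk in the model \eqref{model}. As in \cite{GP}, such inequalities are meant to lead to adaptive efficiency in the sense of Pinsker \cite{Pi}. However, they compare estimators on a single design. In \cite{FP} the Fourier coefficient with index $j$ is read from the view $j/|j|$, so the frequencies up to $b$ consume of order $b^d$ views. This leaves open what the efficient risk is, and how many views it really requires.

Minimax rates in tomography go back to Johnstone and Silverman \cite{JS1,JS2} and to Korostelev and Tsybakov \cite{KT}. Exact constants were obtained by Cavalier \cite{Ca} for analytic densities, and by Cavalier and Tsybakov \cite{CT} for ellipsoids in the singular basis. In the last two papers all directions are observed, with a prescribed intensity. For direct regression, the effect of the design on Pinsker's constant was studied by Efromovich \cite{Ef}. Sharp counts of views have been studied without noise. The classical rule for the disc is due to Crowther, DeRosier and Klug \cite{CDK}; see also Natterer \cite{Na} and Stefanov \cite{St}, and \cite{LGN} for noncircular supports. Logan \cite{Lo} and Louis \cite{Lu} located the spectrum of the ghosts, that is, of the functions invisible from given views. To our knowledge, neither the minimax constant over all designs nor the number of views needed to attain it has been determined.

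We prove that
\begin{equation}\label{intro}
\frac{\cR_n(N_n)}{\cR_n(n)}\to1
\quad\Longleftrightarrow\quad
\liminf_{n\to\infty}\frac{N_n}{b_n^{\,d-1}}\ \ge\ \frac12\int_{|\nu|=1}D(K\cap\nu^\perp)\,d\nu .
\end{equation}
Here $b_n$ is an explicit bandwidth, and $D(H)$ is the least density of nodes of a positive quadrature formula that is exact for functions with spectrum inside $2H$. The main step is a rigidity statement. A design whose Bayes risk is nearly optimal must have nearly the same information operator as the ideal continuous design. Its views then form, on the scale $1/b_n$, a quadrature formula. The weights count measurements, so they are positive, and this is what brings in packings.

Several ingredients are classical. The filter and the Gaussian prior follow Pinsker \cite{Pi}, and optimality of the design is certified as in the equivalence theorem of Kiefer and Wolfowitz \cite{KW}. Square-root allocation is Neyman's rule, familiar in tomography from dose modulation \cite{Gi}. Sampling on the dual of a packing lattice is due to Petersen and Middleton \cite{PM}. Our lower bound for $D$ is the linear programming argument of \cite{DGS,Yu,CE}; see \cite{CCV} for the related problem of stealthy configurations. Ghosts are found by a dimension count in the spirit of Landau \cite{La}.

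Section~\ref{s2} describes the design and the selection procedure, and Section~\ref{s3} states the results. Section~\ref{s4} establishes the properties of the model on which they rest. The theorems are proved in Section~\ref{s5}. Two technical lemmas are left to the Appendix.

\section{Design and model selection}\label{s2}

Throughout,
\[
k=d-1,\qquad p=2d-1,\qquad e_\omega(x)=e^{2\pi i x\cdot\omega},\qquad
\wh f(\omega)=\int f e_{-\omega},\qquad \langle y\rangle=(1+|y|^2)^{1/2}.
\]
The letters $C,c$ denote positive constants, and $O(t^{-\infty})$ means $O(t^{-j})$ for every $j$. For $\beta\ge1$ and $\rr>0$ let
\begin{equation}\label{W}
W=\{S\in L_2(\bbr^d):\ \supp S\subset K,\ |S|_\beta^2\le\rr\},
\qquad |S|_\beta^2=\int|\omega|^{2\beta}|\wh S(\omega)|^2d\omega .
\end{equation}
On $W$ we have $\|S\|+|S|_1\le C$. Since $\partial_sR(S)(\nu,\cdot)=R(\partial_\nu S)(\nu,\cdot)$, it follows that
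\begin{equation}\label{reg}
\sup_\nu\|\partial_sR(S)(\nu,\cdot)\|\le C .
\end{equation}
In particular, the point values in \eqref{model} are well defined. We recall that the Fourier transform of $R(S)(\nu,\cdot)$ is $r\mapsto\wh S(r\nu)$.

Let $\V$ be the space of views, that is, the unit sphere modulo sign. Its surface measure satisfies $\int_{\bbr^d}f=\int_\V\int_\bbr f(r\nu)|r|^k\,dr\,d\nu$. Set
\[
K_\nu=K\cap\nu^\perp,\qquad A(\nu,s)=R(\mathbf 1_K)(\nu,s),\qquad
\Gamma=\int_\V\int_\bbr\sqrt{A(\nu,s)}\,ds\,d\nu .
\]

Let $H\subset\bbr^k$ be a symmetric convex body. An \emph{$H$-quadrature} is a positive tempered measure $\mu$ such that
\[
\int f\,d\mu=\int f\,dx\qquad\text{whenever}\qquad \wh f\in C_c^\infty(\inte 2H).
\]
With $Q_L=(-L/2,L/2)^k$, define
\begin{equation}\label{D}
\cN_H(L)=\min_\mu\#(Q_L\cap\supp\mu),\qquad D(H)=\sup_{L>0}L^{-k}\cN_H(L),
\end{equation}
where the minimum is over all $H$-quadratures. By Lemma~\ref{LA1} the supremum is finite and equals the limit as $L\to\infty$, and $D(K_\nu)$ is continuous in $\nu$. Put
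\begin{equation}\label{Lambda}
\Lambda=\int_\V D(K_\nu)\,d\nu,\qquad \Lambda_0=\int_\V|K_\nu|\,d\nu,
\end{equation}
where $|K_\nu|$ is the $k$-dimensional volume. We call $\Lambda_0b^k$ the Nyquist count for the bandwidth $b$. For the unit disc it is the classical $2\pi b$.

\medskip
We now construct the design. Let the permitted number of views $N=N_n$ satisfy
\begin{equation}\label{poly}
\liminf_{n\to\infty}\ln N_n/\ln n>0 .
\end{equation}
Fix a small $\ve>0$. Let $K^\ve=(1+\ve)K$, $A_\ve=R(\mathbf 1_{K^\ve})$ and
\[
B=\min\big\{(1+4\ve)^{-1}(N/\Lambda)^{1/k},\ n^{1/p}\big\}.
\]
Proposition~\ref{Pcub} supplies views $\nu_1,\dots,\nu_m$, where $m\le(1+4\ve)^k\Lambda B^k\le N$, and weights $0<w_j\le CB^{-k}$.

Let $x_*=2\max_K|x|$. Divide $[-x_*,x_*]$ into $[\ve n/m]$ cells of equal length $h$. Then $h\le CB^k/n$, so that
\begin{equation}\label{mesh}
w_jh\le C/n\qquad\text{and}\qquad h^2\le C/n .
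\end{equation}
Put
\[
\Gamma_m=\sum_jw_j\int\sqrt{A_\ve(\nu_j,s)}\,ds,\qquad \Delta=\frac{\Gamma_m}{(1-2\ve)n}.
\]
For the view $\nu_j$, refine the uniform partition by a cut at each point $s$ where $w_j\int_{-\infty}^s\sqrt{A_\ve(\nu_j,t)}\,dt$ first reaches a positive multiple of $\Delta$. There are at most $(1-2\ve)n$ cuts in all.

The first sample consists of one measurement at the midpoint of each refined cell. The second consists of one new measurement at the midpoint of each uniform cell. Together they use at most $n$ measurements. Let $Y_j$ and $Y_j'$ be the corresponding step functions: on each cell they equal the observed value, and they vanish outside $[-x_*,x_*]$.

\medskip
For an even filter $\lambda$ let
\[
\phi_{\lambda,b}(t)=\int_\bbr|r|^k\lambda(r/b)e^{2\pi irt}dr .
\]
Fix an even function $\kappa\in C_c^\infty(-1,1)$ equal to $1$ on $[-1+\ve,1-\ve]$, and a function $\chi\in C_c^\infty(\inte K^\ve)$ equal to $1$ on $K$, both with values in $[0,1]$. Consider the grid
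\[
\cA=\big\{(\beta',b):\ \beta'\in\ve\mathbb N\cap[1,1/\ve],\ \ b=(1-\ve)^iB\ge n^\ve,\ i=2,3,\dots\big\}.
\]
It has $O(\ln n)$ elements and, by \eqref{poly}, is nonempty for small $\ve$ and large $n$. For $\alpha=(\beta',b)\in\cA$ take $\lambda(r)=(1-|r|^{\beta'})\kappa(r)$ and define the filtered backprojections
\begin{equation}\label{fbp}
\wt S_\alpha(x)=\chi(x)\sum_jw_j(\phi_{\lambda,b}*Y_j)(x\cdot\nu_j),
\qquad
S'(x)=\sum_jw_j(\phi_{\kappa,B}*Y'_j)(x\cdot\nu_j).
\end{equation}
The cost function is
\begin{equation}\label{cost}
J(\alpha)=\|\wt S_\alpha\|^2-2\int\wt S_\alpha S'+P_\alpha,\qquad P_\alpha=b^{2k}/n .
\end{equation}
The selected estimator is $\wt S_*=\wt S_{\alpha_*}$, where $\alpha_*$ minimizes $J$ on $\cA$. Neither the design nor $\wt S_*$ depends on $\beta$, $\rr$, $\sigma$ or $\varsigma$.

\section{Main results}\label{s3}

Let $I_j=I_j(\beta)=\int_{-1}^1|r|^{2k}(1-|r|^\beta)^jdr$, so that
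\[
I_1=\frac{2\beta}{p(p+\beta)},\qquad I_2=\frac{4\beta^2}{p(p+\beta)(p+2\beta)} .
\]
All risks will be expressed through the function
\begin{equation}\label{F}
F_n(b)=\frac{\rr}{b^{2\beta}}+I_2\,\frac{\sigma^2\Gamma^2b^p}{n}.
\end{equation}
Its minimizer $b_n$ satisfies
\begin{equation}\label{bn}
b_n^{2\beta+p}=\frac{\rr\,n}{(I_1-I_2)\sigma^2\Gamma^2},
\qquad F_n(b_n)=I_1\frac{\sigma^2\Gamma^2b_n^p}{n}.
\end{equation}

The principal result is the following.

\begin{theorem}\label{T1}
Let $d\ge2$, let $K\subset\bbr^d$ be a symmetric convex body, and let $\beta\ge1$. Then $\cR_n(n)\sim F_n(b_n)$. Moreover, for every sequence of positive integers $N_n$,
\[
\cR_n(N_n)\sim F_n(b_n)\qquad\text{if and only if}\qquad\liminf_{n\to\infty}N_n/b_n^{k}\ge\Lambda .
\]
The same statements hold for $\cR_n^{\rm fix}$.
\end{theorem}

The upper bound is attained adaptively.

\begin{theorem}\label{T2}
Assume \eqref{poly}. There is a sequence $\ve_n\to0$, depending only on $K$ and $(N_n)$, such that the procedure of Section~\ref{s2} with $\ve=\ve_n$ satisfies, for all $\beta\ge1$, $\rr$, $\sigma$ and $\varsigma$,
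\[
\sup_{S\in W}\cR^*(\wt S_*,S)\le(1+o(1))\,F_n\big(b_n\wedge(N_n/\Lambda)^{1/k}\big).
\]
\end{theorem}

For fixed designs there is a lower bound of the same form.

\begin{theorem}\label{T3}
Assume \eqref{poly}. Then
\[
\cR_n^{\rm fix}(N_n)\ge(1-o(1))\,F_n\big(b_n\wedge(N_n/\Lambda_0)^{1/k}\big).
\]
\end{theorem}

It remains to evaluate $\Lambda$. Let $\delta(H)$ be the largest density of a lattice packing by translates of $H$.

\begin{proposition}\label{Ppack}
Let $f$ be real, continuous and integrable on $\bbr^k$, with $f(0)>0$, $\wh f\ge0$, and $f\le0$ outside $2H$. Then
\[
\max\Big\{|H|,\ \frac{\wh f(0)}{f(0)}\Big\}\le D(H)\le\frac{|H|}{\delta(H)} .
\]
\end{proposition}

\begin{corollary}\label{Cor}
{\rm(i)} Suppose that every central section of $K$ tiles its hyperplane by lattice translations. This holds for every $K$ if $d=2$, and for parallelepipeds if $d=3$. Then $\Lambda=\Lambda_0$ and, under \eqref{poly},
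\[
\cR_n^{\rm fix}(N_n)\sim\min\big\{F_n(b):\ \Lambda_0b^k\le N_n\big\}.
\]
This risk is attained adaptively by $\wt S_*$.

{\rm(ii)} If $K$ is a ball, then
\[
\frac{\Lambda}{\Lambda_0}=\frac{2\sqrt3}{\pi}\quad(d=3),\qquad
\frac{\Lambda}{\Lambda_0}=\frac{384}{\pi^4}\quad(d=9),\qquad
\frac{\Lambda}{\Lambda_0}=\frac{12!}{\pi^{12}}\quad(d=25),
\]
and $\Lambda/\Lambda_0\ge2^{(0.599-o(1))d}$ as $d\to\infty$.
\end{corollary}

\begin{remark}
The lower bound for the three-dimensional ball uses the computer-assisted preprint \cite{OA}. Nothing else depends on that work. Kolountzakis, Lev and Matolcsi \cite{KLM} show that $\wh f(0)/f(0)>|H|$ is achievable whenever $H$ does not tile. Hence a single non-tiling central section forces $\Lambda>\Lambda_0$.
\end{remark}

\begin{remark}
The efficient design distributes the measurements with density $\sqrt A/\Gamma$, the same for all $\beta$. Sequential sampling improves neither the efficient risk nor the number of views needed for it. Below the threshold we do not find the exact risk of sequential designs. When $\Lambda>\Lambda_0$, Theorems~\ref{T2} and~\ref{T3} give the risk of fixed designs there only up to a constant factor.
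\end{remark}

\section{Properties of the regression model \eqref{model}}\label{s4}

Near a view $\nu_0$ we use the chart $\nu(\theta)=(\nu_0+\theta)/\langle\theta\rangle$, $\theta\in\nu_0^\perp\simeq\bbr^k$, in which $d\nu=\langle\theta\rangle^{-d}d\theta$. The image of $Q_\ell$ is called a \emph{patch} of side $\ell$. We write $x=(x',x_d)$, where $x_d=x\cdot\nu_0$ and $x'\in\nu_0^\perp$.

\subsection{Backprojection from finitely many views}

\begin{proposition}\label{Pcub}
For large $B$ there are $m\le(1+4\ve)^k\Lambda B^k$ views $\nu_j$ and weights $0<w_j\le CB^{-k}$ with the following properties. First, $\sum_jw_j\delta_{\nu_j}\to d\nu$ weakly as $B\to\infty$. Second, let $\lambda$ be even, bounded, supported in $[-1,1]$ and smooth on $\bbr\setminus\{0\}$. Then, uniformly in $0<b\le B$, $x\in K^\ve$ and $f$ supported in $K^\ve$,
\begin{equation}\label{cub}
\sum_jw_j\big(\phi_{\lambda,b}*R(f)(\nu_j,\cdot)\big)(x\cdot\nu_j)
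=f_{\lambda,b}(x)+\|f\|\,O(B^{-\infty}),
\end{equation}
where $f_{\lambda,b}$ has Fourier transform $\lambda(|\omega|/b)\wh f(\omega)$.
\end{proposition}

\begin{proof}
For any $\ell_0>0$ we can cover $\V$ by finitely many patches, with centres $\nu^i$ and sides $\ell_i\le\ell_0$, so that
\begin{equation}\label{cover}
(1+3\ve)^k\sum_iD(K_{\nu^i})\ell_i^k\le(1+4\ve)^k\Lambda .
\end{equation}
Indeed, Vitali's theorem gives finitely many disjoint small patches which cover all but a compact set of arbitrarily small measure $\eta$. That set can be covered by patches of total measure at most $C\eta$. Now \eqref{cover} follows from the continuity of $D(K_\nu)$.

Take a smooth partition of unity subordinate to this cover. Consider one patch, with centre $\nu_0$ and side $\ell$. Let $\psi\in C_c^\infty(Q_\ell)$ be its partition function multiplied by $\langle\theta\rangle^{-d}$. Let $H=(1+3\ve)K_{\nu_0}$, and choose an $H$-quadrature $\mu$ with $\cN_H(B\ell)\le D(H)(B\ell)^k$ support points in $Q_{B\ell}$. To each such point $t$ assign the view $\nu(t/B)$ with weight $B^{-k}\psi(t/B)\mu(\{t\})$, and discard zero weights. The bounds on $m$ and $w_j$ follow from \eqref{cover} and Lemma~\ref{LA1}.

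For a smooth function $g$ on $\V$, this patch contributes $\int g_B\,d\mu-\int g_B\,dt$ to the error $\sum w_jg(\nu_j)-\int g\,d\nu$, where $g_B(t)=B^{-k}\psi(t/B)g(\nu(t/B))$. By \eqref{quaderr}, it suffices to estimate $\wh g_B(y)$ and its derivatives for $y\notin2(1+2\ve)K_{\nu_0}$. For fixed $g$ they are $O((B\langle y\rangle)^{-\infty})$. This proves the weak convergence.

Now let $g(\nu)=\phi_{\lambda,b}(z\cdot\nu)$ with $z\in2K^\ve$. Then
\[
\wh g_B(y)=B^d\iint\psi(\theta)|r|^k\lambda(Br/b)\,e^{2\pi iB\Phi}\,d\theta\,dr,
\qquad \Phi=r\,z\cdot\nu(\theta)-y\cdot\theta .
\]
On the support of the integrand $|r|\le1$, and $\nabla_{r,\theta}\Phi=(z_d,\,rz'-y)+O(\ell_0)$. Hence $|\nabla\Phi|\ge|rz-y|-C\ell_0$. Since $rz\in2(1+\ve)K$ and $y\notin2(1+2\ve)K$, we get $|\nabla\Phi|\ge c\langle y\rangle$, provided that $\ell_0$ is small in terms of $K$ and $\ve$. There is also $r_0>0$ such that $|\nabla_\theta\Phi|\ge c\langle y\rangle$ for $|r|\le2r_0$.

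Split the integral by a smooth cutoff in $r$. On $|r|\le2r_0$ integrate by parts in $\theta$ only. On $|r|\ge r_0$ the amplitude has derivatives bounded uniformly in $b\le B$, since it vanishes there unless $b\ge r_0B$. On this part integrate by parts in $(r,\theta)$. We obtain the bound $O((B\langle y\rangle)^{-\infty})$, and likewise for the derivatives in $y$. Therefore
\[
\sum_jw_j\phi_{\lambda,b}(z\cdot\nu_j)=\int_{\bbr^d}\lambda(|\omega|/b)e_\omega(z)\,d\omega+O(B^{-\infty}),
\qquad z\in2K^\ve .
\]
Convolution with $f$ gives \eqref{cub}.
\end{proof}

\begin{proposition}\label{Plin}
For fixed $\ve$, uniformly in $S\in W$ and in $\alpha=(\beta',b)\in\cA$ with $\beta'\ge\beta$,
\[
\cR^*(\wt S_\alpha,S)\le(1+o(1))\left(\frac{\rr}{((1-\ve)b)^{2\beta}}
+\frac{(1+\ve)^{d+1}}{1-2\ve}\,I_2(\beta')\,\frac{\sigma^2\Gamma^2b^p}{n}\right).
\]
\end{proposition}

\begin{proof}
Write $\phi=\phi_{\lambda,b}$. By \eqref{reg}, $\|\E Y_j-R(S)(\nu_j,\cdot)\|\le Ch$. Convolution with $\phi$ has norm at most $b^k$, and $\chi S=S$. So \eqref{cub} and \eqref{mesh} give
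\[
\|\E\wt S_\alpha-S\|\le\|S_{\lambda,b}-S\|+Cb^kn^{-1/2}.
\]
The square of the last term is $o(b^p/n)$. Since $0\le1-\lambda(r)\le(|r|/(1-\ve))^\beta$, the square of the first term is at most $\rr((1-\ve)b)^{-2\beta}$.

Let $A_j=A_\ve(\nu_j,\cdot)$ and $\varrho_b=\phi^2/\|\phi\|^2$. By the Cauchy--Schwarz inequality on each cell $I$ of the first sample, the integrated variance is at most
\begin{equation}\label{var}
\sigma^2\|\phi\|^2\sum_jw_j^2\sum_I|I|\int_IA_j*\varrho_b ,
\qquad\text{and}\qquad \|\phi\|^2\le I_2(\beta')b^p .
\end{equation}
By Brunn's theorem the $A_j$ are unimodal, so their total variations are uniformly bounded. As $\varrho_b=b\varrho_1(b\,\cdot)$ is an approximate identity, $\max_j\|A_j*\varrho_b-A_j\|_{L_1}\to0$. Moreover,
\[
|I|\int_IA_j\le\Big(\int_I\sqrt{A_j}\Big)^2+h^2\operatorname{osc}_IA_j
\qquad\text{and}\qquad w_j\int_I\sqrt{A_j}\le\Delta .
\]
By \eqref{mesh}, the double sum in \eqref{var} is thus at most $\Delta\Gamma_m+o(1/n)$. Finally, $\int\sqrt{A_\ve(\nu,s)}\,ds$ is continuous in $\nu$, whence $\Gamma_m^2\to(1+\ve)^{d+1}\Gamma^2$.
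\end{proof}

\subsection{The posterior risk of an arbitrary design}

Let $\Omega=\inte K\times\{\zeta\in\bbr^d:0<|\zeta|<1\}$. A \emph{symbol} is a function $a\in C_c^\infty(\Omega)$. For a large parameter $b$ put
\[
a_\zeta(x)=a(x,\zeta)e_{b\zeta}(x),\qquad
\Op(a)f(x)=\int a(x,\omega/b)\wh f(\omega)e_\omega(x)\,d\omega .
\]
The facts we need about these objects are collected in Lemma~\ref{LA2}. With $\nu=\zeta/|\zeta|$, define two continuous positive functions on $\Omega$:
\[
M(x,\zeta)=\frac{\sqrt{A(\nu,x\cdot\nu)}}{\Gamma|\zeta|^k},\qquad
a_*(x,\zeta)=\left(\frac{1-|\zeta|^\beta}{M(x,\zeta)}\right)^{1/2}.
\]
Since $\int_KA(\nu,x\cdot\nu)^{-1/2}dx=\int\sqrt{A(\nu,s)}\,ds$, polar coordinates give
\begin{equation}\label{int1}
\iint_\Omega a_*^2=\Gamma^2I_1,\qquad \iint_\Omega a_*^2|\zeta|^\beta=\Gamma^2(I_1-I_2).
\end{equation}
The purpose of the square root in $M$ is that, for \emph{every} hyperplane meeting $\inte K$,
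\begin{equation}\label{int2}
\int_{-1}^1R\big(a_*^4(\cdot,r\nu)\big)(\nu,s)\,dr=\Gamma^2I_2 .
\end{equation}

Call a symbol $a$ \emph{admissible} if it is even in $\zeta$ and $0\le a\le a_*$, and let $\eta(a)=\iint(a_*^2-a^2)$. There are admissible symbols converging to $a_*$ locally uniformly on $\Omega$, and for them $\eta(a)\to0$. Set
\[
a^\pm=a|\zeta|^{\pm\beta/2},\qquad T=\Op(a^-),\qquad X=\Op(a^+).
\]
Both operators preserve real functions. Our prior is the law of
\begin{equation}\label{prior}
S^0=\sigma(b^k/n)^{1/2}\,TZ ,
\end{equation}
where $Z$ is real Gaussian white noise on $\bbr^d$. For a design $(\nu_l,s_l)_{l\le n}$ define the operator $G\ge0$ and the number $\cB$ by
\[
(Gf,g)=\frac{b^k}{n}\sum_{l=1}^nR(Tf)(\nu_l,s_l)\,\overline{R(Tg)(\nu_l,s_l)},
\qquad \cB=b^{-d}\tr\big(T(I+G)^{-1}T^*\big).
\]
For $N(0,\sigma^2)$ errors, the trace of the posterior covariance of $S^0$ is $\sigma^2b^p\cB/n$. This remains true for a sequential design, with $G$ computed from the realized points, because the rule for choosing the points contributes no factor depending on $S$ to the likelihood.

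We measure the deviation of a design from the ideal one by testing it on real symbols $u$:
\[
\cI_u(\zeta)=\frac{b^k}{n}\sum_{l=1}^n|R(u_\zeta)(\nu_l,s_l)|^2,\qquad
\Def_u=\int\Big|\cI_u(\zeta)-\int u^2M\,dx\Big|\,d\zeta .
\]

\begin{proposition}\label{Prig}
Let $a$ be admissible. As $b\to\infty$, uniformly in $n$ and in the design,
\begin{equation}\label{B1}
\cB\ge\Gamma^2I_1-2\eta(a)-o(1).
\end{equation}
For each real symbol $u$ there is a constant $C_u$, independent of $a$, such that if $a\ge a_*/2$ on $\supp u$, then with the same uniformity
\begin{equation}\label{B2}
\Def_u^2\le C_u\big(\cB-\Gamma^2I_1+3\eta(a)\big)+o(1).
\end{equation}
\end{proposition}

\begin{proof}
Let $E=(I+G)^{-1/2}T^*-(I+G)^{1/2}X$. Expanding its Hilbert--Schmidt norm, we find
\[
b^d\cB=2\tr(TX)-\|X\|_\HS^2-\tr(X^*GX)+\|E\|_\HS^2 .
\]
By Lemma~\ref{LA2}(i),(ii) and \eqref{int1},
\[
b^{-d}\big(2\tr(TX)-\|X\|_\HS^2\big)=\iint a^2(2-|\zeta|^\beta)+o(1)
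\ge\Gamma^2(I_1+I_2)-2\eta(a)-o(1).
\]
Next, $Ta^+_\zeta=(a^2+O(1/b))_\zeta$. So Lemma~\ref{LA2}(i),(iv) and \eqref{int2} give
\[
b^{-d}\tr(X^*GX)=\frac1n\sum_lb^k\int|R(Ta^+_\zeta)(\nu_l,s_l)|^2d\zeta\le\Gamma^2I_2+o(1).
\]
Hence
\begin{equation}\label{B3}
b^{-d}\|E\|_\HS^2\le\cB-\Gamma^2I_1+2\eta(a)+o(1),
\end{equation}
which implies \eqref{B1}.

To prove \eqref{B2}, take the symbols $f=u/a^2$ and $g=u/a^-$. Their supremum norms are bounded by a constant independent of $a$. Since $(I+G)^{1/2}E=T^*-X-GX$,
\begin{equation}\label{test}
(f_\zeta,Tg_\zeta)-(Xf_\zeta,g_\zeta)-(GXf_\zeta,g_\zeta)=\big(Ef_\zeta,(I+G)^{1/2}g_\zeta\big).
\end{equation}
By Lemma~\ref{LA2}(ii), the first two terms on the left together equal
\[
\int(1-|\zeta|^\beta)\frac{u^2}{a^2}\,dx+O(1/b)=\int u^2M\,\frac{a_*^2}{a^2}\,dx+O(1/b).
\]
In $L_1(d\zeta)$ this differs from $\int u^2M\,dx$ by at most $C_u\eta(a)+o(1)$. Both $TXf_\zeta$ and $Tg_\zeta$ have the form $(u+O(1/b))_\zeta$. By Lemma~\ref{LA2}(iv) and the Cauchy--Schwarz inequality, $(GXf_\zeta,g_\zeta)$ and $(Gg_\zeta,g_\zeta)$ therefore differ from $\cI_u(\zeta)$ by $o(1)$ in $L_1(d\zeta)$, and $\int\cI_u\le C_u$.

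By Lemma~\ref{LA2}(i),(iii), for large $b$ the $L_1(d\zeta)$ norm of the right side of \eqref{test} is at most
\[
b^{-d/2}\|E\Op(f)\|_\HS\left(\int\big(\|g_\zeta\|^2+(Gg_\zeta,g_\zeta)\big)d\zeta\right)^{1/2}
\le C_ub^{-d/2}\|E\|_\HS .
\]
Thus $\Def_u\le C_u(b^{-d/2}\|E\|_\HS+\eta(a))+o(1)$. Square this inequality, and use $\eta(a)\le\Gamma^2I_1$ and \eqref{B3}.
\end{proof}

\subsection{Designs with too few views}

\begin{proposition}\label{Pcount}
For every $\Lambda'<\Lambda$ there are a finite set $\mathcal U$ of real symbols and $c_0>0$ such that, for large $b$, every design with at most $\Lambda'b^k$ views satisfies $\max_{u\in\mathcal U}\Def_u\ge c_0$.
\end{proposition}

\begin{proof}
\emph{Step 1: the test symbols.} Choose a small $\ve>0$ with $(1-3\ve)^{k+1}\Lambda>\Lambda'$. Given $\nu_0$, let $H=(1-3\ve)K_{\nu_0}$. Take a smooth even function $v\ge0$ on $\bbr^k$ which is positive on $H$, is supported in $(1-2\ve)K_{\nu_0}$, and has $\int v^2=1$. Then $\varphi=|\wh v|^2$ is even, $\int\varphi=1$, and $\wh\varphi=v*v>0$ on $\inte2H$. For $\zeta=r(\tau,1)$, with $r>0$ and $\tau\in\bbr^k$, put
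\[
u(x,\zeta)=r^kv(rx')\,\gamma_0(x_d+x'\cdot\tau)\,\gamma_1(r)\,\gamma_2(\tau).
\]
Here $\gamma_0,\gamma_1,\gamma_2$ are nonzero real bump functions, $\supp\gamma_1\subset(1-\ve,1)$, and $\gamma_2=1$ on an open ball $U$ centred at $0$. We take $\gamma_0$ and $\gamma_2$ supported so close to the origin that $u$ is a symbol and $|\tau|\le1/2$ on its support. We also take $U$ so small that $D(K_{\nu_0})\ge(1-3\ve)D(K_\nu)$ for $\nu\in\nu(U)$. Finitely many of the sets $\nu(U)$ cover $\V$. Let $\mathcal U$ consist of the corresponding symbols.

Suppose that the assertion fails. Then there is a sequence of designs with $b\to\infty$, with at most $\Lambda'b^k$ views, and with $\Def_u\to0$ for all $u\in\mathcal U$. We may assume that the counting measures of the views, divided by $b^k$, converge weakly to a measure $\Pi$ with $\Pi(\V)\le\Lambda'$. We shall show that, in each of the chosen charts,
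\begin{equation}\label{local}
\Pi\ge D(H)\,d\tau\quad\text{on }U .
\end{equation}
Since $d\tau\ge d\nu$, this gives $\Pi\ge(1-3\ve)^{k+1}D(K_\nu)\,d\nu$ on $\V$, contrary to the choice of $\ve$.

\emph{Step 2: reduction to $\bbr^k$.} Design points whose view is not of the form $\nu(\theta_l)$ with $|\theta_l|\le1$ contribute $O(b^{-\infty})$ to $\cI_u$. For the others the hyperplane is $x_d+x'\cdot\theta_l=t_l$, where $t_l=s_l\langle\theta_l\rangle$. For $\tau\in U$,
\[
|R(u_\zeta)(\nu_l,s_l)|=\langle\theta_l\rangle\,|\gamma_1(r)|\,
\Big|\int r^kv(rx')\,\gamma_0\big(t_l+x'\cdot(\tau-\theta_l)\big)\,e^{2\pi ibr\,x'\cdot(\tau-\theta_l)}dx'\Big| .
\]
The difference $\gamma_0(t_l+x'\cdot(\tau-\theta_l))-\gamma_0(t_l)$ and its derivatives in $x'$ are $O(|\tau-\theta_l|)$. So the integral equals
\[
\gamma_0(t_l)\,\wh v(b\theta_l-b\tau)+O\big(b^{-1}\langle b\tau-b\theta_l\rangle^{-k-1}\big).
\]
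Introduce the positive measure
\[
\mu_b=\frac{b^k}{n}\sum_{l:\,|\theta_l|\le1}\langle\theta_l\rangle^2\gamma_0^2(t_l)\,\delta_{b\theta_l},
\]
whose mass is $O(b^k)$. On $\{\tau\in U\}$ we have $\cI_u(\zeta)=\gamma_1^2(r)(\mu_b*\varphi)(b\tau)$, up to an error $O(1/b)$ in $L_1(d\zeta)$. Integrating in $r$ and using $\Def_u\to0$, we obtain
\begin{equation}\label{flat}
\int_U|(\mu_b*\varphi)(b\tau)-\Psi(\tau)|\,d\tau\to0,
\qquad \Psi(\tau)=\frac{\iint u^2M\,r^k\,dx\,dr}{\int\gamma_1^2\,r^k\,dr}.
\end{equation}
The function $\Psi$ is continuous, bounded and positive on $U$.

\emph{Step 3: local limits are quadratures.} Fix $L$ and a closed ball $V\subset U$. Call $\tau\in V$ bad if $b\tau+Q_L$ contains fewer than $\cN_H(L)$ atoms of $\mu_b$. We claim that the measure of the bad set tends to zero.

Suppose not. By \eqref{flat} and Fubini's theorem, the function
\[
\tau\mapsto\int\mathbf 1_U(\tau+y/b)\,\big|(\mu_b*\varphi)(b\tau+y)-\Psi(\tau+y/b)\big|\,\langle y\rangle^{-k-1}dy
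\]
tends to zero in $L_1(V)$. Along a subsequence we can therefore choose bad points $\tau_b\to\tau_0\in V$ at which it tends to zero. Let $\mu'_b$ be the translate of $\mu_b/\Psi(\tau_0)$ by $-b\tau_b$. Then
\begin{equation}\label{flat2}
\int|(\mu'_b*\varphi)(y)-1|\,\langle y\rangle^{-k-1}dy\to0 .
\end{equation}
Indeed, the region $\tau_b+y/b\notin U$ contributes $O(1/b)$, because $|y|\ge cb$ there and $\mu'_b$ has mass $O(b^k)$.

Since $\varphi*\langle\cdot\rangle^{-k-1}\ge c\langle\cdot\rangle^{-k-1}$, the integrals $\int\langle y\rangle^{-k-1}d\mu_b'$ are bounded. So a further subsequence of $\mu'_b$ converges on Schwartz functions to a positive tempered measure $\mu$. If $\wh f\in C_c^\infty(\inte2H)$, then $f=\varphi*f_1$ for a Schwartz function $f_1$, and \eqref{flat2} gives
\[
\int f\,d\mu=\lim\int f_1\cdot(\mu'_b*\varphi)=\int f_1=\int f .
\]
Hence $\mu$ is an $H$-quadrature, and it has at least $\cN_H(L)$ support points in $Q_L$. For large $b$, disjoint small neighbourhoods of $\cN_H(L)$ such points each contain an atom of $\mu'_b$. This contradicts the badness of $\tau_b$ and proves the claim.

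Now integrate over $\tau\in V$ the number of atoms in $b\tau+Q_L$. Each view contributes at most $(L/b)^k$. Thus $V+Q_{L/b}$ contains at least $(|V|-o(1))\cN_H(L)(b/L)^k$ views, and $\Pi(V)\ge|V|\cN_H(L)/L^k$. Taking the supremum in $L$ and differentiating in $V$, we get \eqref{local}.
\end{proof}

\begin{proposition}\label{Pghost}
Let $\Lambda'<\Lambda_0$ and $\ve>0$. Consider a sequence of sets of at most $\Lambda'b^k$ views $\nu_j$, with $b\to\infty$. Along a subsequence there are real functions $g\in C_c^\infty(\inte K)$ such that
\[
\|g\|=1,\qquad |g|_\beta\le((1+\ve)b)^\beta,\qquad \sup_{j,s}|R(g)(\nu_j,s)|=O(b^{-\infty}).
\]
\end{proposition}

\begin{proof}
Pass to a weak limit $\Pi$ as in the previous proof. Since $\Pi(\V)<\Lambda_0$, there is a view $\nu_0$ at which the derivative of $\Pi$ is less than $|K_{\nu_0}|$. So, for some $\rho<1$ and all small $\ell$, the closed patch of side $\ell$ has $\Pi$-measure less than $|\rho K_{\nu_0}|\ell^k$. Fix such an $\ell$, small in terms of $\rho$ and $\ve$. Consider the trigonometric polynomials
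\[
P(\tau)=\sum_{y\in\mathcal Y}c_ye^{-2\pi iy\cdot\tau},\qquad
\mathcal Y=\ell^{-1}\mathbb Z^k\cap b\rho K_{\nu_0},\qquad \#\mathcal Y\sim|\rho K_{\nu_0}|(b\ell)^k .
\]
Those vanishing at all the views in the patch form a space of dimension at least $c\,\#\mathcal Y$. An orthonormal basis $(P_i)$ of this space in $L_2(Q_\ell)$ satisfies $\sum|P_i|^2\le\ell^{-k}\#\mathcal Y$. Choose $\psi\in C_c^\infty(Q_\ell)$ with $0\le\psi\le1$, equal to $1$ outside a subset of $Q_\ell$ of measure $c\ell^k/2$. Summing over the basis shows that one of its elements $P$ has $\|\psi P\|^2\ge1/2$.

Fix $0\ne\gamma\in C_c^\infty(1,1+\ve/2)$. Define $g_0$ by $\wh g_0(br(\tau,1))=\gamma(r)\psi(\tau)P(\tau)$, and $\wh g_0=0$ elsewhere. Then $\wh g_0$ vanishes on every line $\bbr\nu_j$, so $R(g_0)(\nu_j,\cdot)=0$. Also $\|g_0\|^2\ge cb^d$, and the spectrum of $g_0$ lies in $\{\omega_d>0,\ |\omega|\le(1+2\ve/3)b\}$. In particular $\|\operatorname{Re}g_0\|^2=\|g_0\|^2/2$. Further,
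\[
g_0(x)=b^d\sum_yc_y\iint r^k\gamma(r)\psi(\tau)\,e^{2\pi ib\,(r(x_d+x'\cdot\tau)-\tau\cdot y/b)}\,d\tau\,dr,
\qquad\sum_y|c_y|\le Cb^{k/2}.
\]
The gradient of the phase is $(x_d+x'\cdot\tau,\ rx'-y/b)$. It can vanish only if $x'\in\rho K_{\nu_0}$ and $|x_d|\le C\ell$. As $\ell$ is small, its norm is at least $c\langle x\rangle$ for $x\notin\frac{1+\rho}2K$. Integration by parts shows that there $g_0$ and all its derivatives are $O((b\langle x\rangle)^{-\infty})$. It remains to multiply $\operatorname{Re}g_0$ by a fixed function in $C_c^\infty(\inte K)$ equal to $1$ on $\frac{1+\rho}2K$, and to normalize.
\end{proof}

\section{Proofs}\label{s5}

\subsection{Proof of Theorem \ref{T2}}

We first prove, for fixed $\ve$, large $n$ and $S\in W$, the oracle inequality
\begin{equation}\label{oracle}
\cR^*(\wt S_*,S)\le\frac{1+2\ve}{1-2\ve}\,\min_{\alpha\in\cA}\big(\cR^*(\wt S_\alpha,S)+2P_\alpha\big)+\frac{C\ln n}{n}.
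\end{equation}
Fix $\alpha_0\in\cA$ and put
\[
L_\alpha=\|\wt S_\alpha-S\|^2,\qquad f_\alpha=\wt S_\alpha-\wt S_{\alpha_0},\qquad U_\alpha=\int f_\alpha(S'-S).
\]
The inequality $J(\alpha_*)\le J(\alpha_0)$ reads
\begin{equation}\label{basic}
L_{\alpha_*}+P_{\alpha_*}\le L_{\alpha_0}+P_{\alpha_0}+2U_{\alpha_*}.
\end{equation}

Condition on the first sample, and let $\Xi=1+\sum|y_l|$, the sum being over that sample. Note that $\E\,\Xi^2\le Cn^2$. Let $b$ be the larger of the bandwidths of $\alpha$ and $\alpha_0$. By \eqref{fbp}, $f=f_\alpha$ is $\chi$ times the inverse Fourier transform of a measure supported in $\{|\omega|\le b\}$, of total variation at most $Cb^d\Xi$. Hence
\begin{equation}\label{tail}
|\wh f(\omega)|=\Xi\,O(|\omega|^{-\infty})\qquad\text{for }|\omega|\ge(1+\ve)b .
\end{equation}
Recall that $b\ge n^\ve$ and $(1+\ve)b\le(1-\ve)B$.

Let $g_j=\phi_{\kappa,B}*R(f)(\nu_j,\cdot)$. Integrating \eqref{cub} against $f$ gives
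\[
\sum_jw_j\int|r|^k\kappa(r/B)|\wh f(r\nu_j)|^2dr\le2\|f\|^2 .
\]
Together with \eqref{tail}, this yields
\begin{equation}\label{gj}
\sum_jw_j\|g_j\|^2\le Cb^k\|f\|^2+\Xi^2O(n^{-\infty}).
\end{equation}
By \eqref{cub} applied to $S$, and by \eqref{tail} again,
\[
U_\alpha=\sum_jw_j\int g_j\big(Y'_j-R(S)(\nu_j,\cdot)\big)+(\|f\|+\Xi)\,O(n^{-\infty}).
\]
The conditional mean of the sum on the right has square at most $Ch^2\sum w_j\|g_j\|^2$, by \eqref{reg}. Its centred part is a linear form $\sum c_l\xi_l$ in the errors of the second sample, with $\sum c_l^2\le h\sum w_j^2\|g_j\|^2$. The fourth moment of this form is at most $3\varsigma(\sum c_l^2)^2$. So \eqref{mesh} and \eqref{gj} show that
\[
Z_\alpha=\frac{U_\alpha^2}{\|f_\alpha\|^2+n^{-3}\Xi^2}
\qquad\text{satisfies}\qquad
\E Z_\alpha^2\le\frac{Cb^{2k}}{n^2}\le\frac{C(P_\alpha+P_{\alpha_0})}{n}.
\]
Since $\|f_\alpha\|^2\le2L_\alpha+2L_{\alpha_0}$, we have for every $\alpha$
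\[
2U_\alpha\le\ve\big(2L_\alpha+2L_{\alpha_0}+n^{-3}\Xi^2\big)+\frac{Z_\alpha}{\ve},
\qquad
\frac{Z_\alpha}{\ve}\le P_\alpha+P_{\alpha_0}+\frac{Z_\alpha^2}{4\ve^2(P_\alpha+P_{\alpha_0})}.
\]
Insert these bounds in \eqref{basic}, replace the last fraction by its sum over $\cA$, and take expectations. This proves \eqref{oracle}.

Let $b_*=b_n\wedge(N_n/\Lambda)^{1/k}$. Since $b_n=o(n^{1/p})$, for small $\ve$ and large $n$ the grid contains a point with $\beta\le\beta'\le\beta+\ve$ and $(1-6\ve)b_*\le b\le b_*$. At this point $P_\alpha+n^{-1}\ln n=o(F_n(b_*))$. By \eqref{oracle} and Proposition~\ref{Plin},
\[
\sup_{S\in W}\cR^*(\wt S_*,S)\le(1+C'\ve+o(1))\,F_n(b_*),
\]
where $C'$ does not depend on $\ve$. The constant $C'$, the required smallness of $\ve$ and, for fixed $\ve$, the term $o(1)$ are uniform on compact sets of parameters $(\beta,\rr,\sigma,\varsigma)$. Exhaust the parameter space by countably many compact sets. A diagonal choice of $\ve_n\to0$ completes the proof. \qed

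\subsection{Proof of Theorem \ref{T1}}

We first check that the prior is concentrated on $W$. Fix an admissible $a$, let $n^{c}\le b\le b_n$, and put
\[
\rr_1=(I_1-I_2)\sigma^2\Gamma^2b^{p+2\beta}/n=\rr\,(b/b_n)^{p+2\beta}\le\rr .
\]
Since $a$ has compact support in $\Omega$, \eqref{int1} gives $\iint a^2|\zeta|^\beta<\Gamma^2(I_1-I_2)$. By Lemma~\ref{LA2}(v), $\E|S^0|_\beta^2\le(1-c)\rr_1$ for large $n$.

Fix $\ve>0$, and let $g$ be a nonrandom real function supported in $K$ with $|g|_\beta^2\le(1-\ve)(\rr-\rr_1)$. Then $\E|S^0\pm g|_\beta^2\le(1-c\wedge\ve)\rr$. By the same lemma, $|S^0\pm g|_\beta$ is a Lipschitz function of $Z$ with constant at most $C(b^{k+2\beta}/n)^{1/2}\le Cb^{-d/2}$. The Gaussian concentration inequality gives
\begin{equation}\label{conc}
\mathbf P(S^0\pm g\notin W)\le e^{-cb^d}=O(n^{-\infty}).
\end{equation}

The set $W$ is closed, convex and bounded in $L_2$, so we may assume that estimators take values in $W$. Take Gaussian errors, $b=b_n$ and $g=0$. Since $\E\|S^0\|^4\le C$, \eqref{conc} shows that every sequential design and every estimator satisfy
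\begin{equation}\label{bayes}
\sup_{S\in W}\cR^*(\wt S,S)\ge\E\|\wt S-S^0\|^2-O(n^{-\infty})\ge\frac{\sigma^2b_n^p}{n}\,\E\cB-O(n^{-\infty}).
\end{equation}
Apply \eqref{B1} and let $\eta(a)\to0$. In view of \eqref{bn}, this gives $\cR_n(n)\ge(1-o(1))F_n(b_n)$. If $\liminf N_n/b_n^k\ge\Lambda$, and in particular if $N_n=n$, Theorem~\ref{T2} gives the matching upper bound with a fixed design.

Conversely, let $\Lambda'<\Lambda$, and take $\mathcal U$ and $c_0$ from Proposition~\ref{Pcount}. Put $c_1=c_0^2/\max_{u\in\mathcal U}C_u$. Choose an admissible $a$ with $3\eta(a)\le c_1/4$ and with $a\ge a_*/2$ on the supports of all $u\in\mathcal U$. By \eqref{B2}, for large $n$ every design with at most $\Lambda'b_n^k$ views has
\[
\cB\ge\Gamma^2I_1+c_1/2 .
\]
This applies to each realization of a sequential design. So \eqref{bayes} yields
\[
\liminf_{n\to\infty}\frac{\cR_n([\Lambda'b_n^k])}{F_n(b_n)}\ge1+\frac{c_1}{2\Gamma^2I_1}>1 .
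\]
Since $\cR_n(N)$ is nonincreasing in $N$ and $\cR_n^{\rm fix}\ge\cR_n$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{T3}}

Let $b=b_n\wedge(N_n/\Lambda_0)^{1/k}$. Take any sequence of fixed designs with at most $N_n$ views, and any $W$-valued estimators. It is enough to prove the bound, up to a factor arbitrarily close to $1$, along a subsequence of any given subsequence. We may thus assume that either $b=b_n$ for all $n$, or $N_n=\Lambda_0b^k$ for all $n$.

In the first case $\rr_1=\rr$, and we put $g=0$. In the second case apply Proposition~\ref{Pghost} with $(1+\ve)b$ in place of $b$, and rescale $g$ so that $|g|_\beta^2=(1-\ve)(\rr-\rr_1)$. In both cases
\[
\|g\|^2\ge(1-\ve)(1+\ve)^{-4\beta}(\rr-\rr_1)b^{-2\beta}.
\]
Moreover, $\|g\|\le C$ and $b\ge n^c$, so $R(g)=O(n^{-\infty})$ at all design points. For Gaussian errors, the laws of the data under $S^0\pm g$ are therefore within $O(n^{-\infty})$, in total variation, of the law under $S^0$.

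On the event that $S^0+g$ and $S^0-g$ both lie in $W$, the losses at these two points are bounded. So their expectations may be computed under $S^0$, with an error $O(n^{-\infty})$. Averaging over the two signs and using \eqref{conc} and \eqref{B1}, we obtain
\begin{align*}
\sup_{S\in W}\cR^*(\wt S,S)&\ge\E\|\wt S-S^0\|^2+\|g\|^2-O(n^{-\infty})\\
&\ge\frac{\sigma^2b^p}{n}\big(\Gamma^2I_1-2\eta(a)-o(1)\big)+\|g\|^2 .
\end{align*}
Finally, $I_1\sigma^2\Gamma^2b^p/n+(\rr-\rr_1)b^{-2\beta}=F_n(b)$, while $\ve$ and $\eta(a)$ are arbitrarily small. \qed

\subsection{Proofs of Proposition \ref{Ppack} and Corollary \ref{Cor}}

The upper bound for $D(H)$ is contained in Lemma~\ref{LA1}. For the lower bound let $H'=(1+\ve)H$, and let $\mu$ be an $H'$-quadrature with $\cN_{H'}(L)$ support points in $Q_L$. Take a nonzero $\psi\in C_c^\infty(Q_1)$, $\psi\ge0$, put $\psi_L=\psi(\cdot/L)$, and write $\psi_L\mu=\sum v_j\delta_{t_j}$. By \eqref{quaderr},
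\[
\sum_jv_je^{-2\pi iy\cdot t_j}=\wh\psi_L(y)+O(L^{-\infty})\qquad\text{uniformly in }y\in2H .
\]
The sign conditions on $f$ and $\wh f$ now give
\[
\wh f(0)\sum_jv_j^2\le\sum_{i,j}v_iv_j\wh f(t_i-t_j)
=\int f(y)\Big|\sum_jv_je^{-2\pi iy\cdot t_j}\Big|^2dy
\le L^k\Big(f(0)\int\psi^2+o(1)\Big).
\]
Also $\sum v_j=L^k\int\psi+o(1)$. By the Cauchy--Schwarz inequality,
\[
(1+\ve)^kD(H)=D(H')\ge\frac{\wh f(0)}{f(0)}\,\frac{(\int\psi)^2}{\int\psi^2}.
\]
Let $\psi\uparrow\mathbf 1_{Q_1}$ and $\ve\to0$. The choice $f=\mathbf 1_H*\mathbf 1_H$ gives $D(H)\ge|H|$. This proves the proposition.

If $H$ tiles by lattice translations, then $\delta(H)=1$ and $D(H)=|H|$. Segments, parallelograms and centrally symmetric hexagons tile in this way. They are the only central sections in the examples of part (i) of the corollary. That part now follows from Theorems~\ref{T2} and~\ref{T3}.

Let $H$ be the unit ball of $\bbr^k$. For $k=2$ \cite{OA}, $k=8$ \cite{Vi} and $k=24$ \cite{CKMRV} there is a Schwartz function $f$ as in Proposition~\ref{Ppack} with $|H|f(0)/\wh f(0)=\delta(H)$. The values of $\delta(H)$ are $\pi/(2\sqrt3)$, $\pi^4/384$ and $\pi^{12}/12!$. By \cite{CZ}, as $k\to\infty$ there are functions $f$ as in Proposition~\ref{Ppack} with $|H|f(0)/\wh f(0)\le2^{-(0.599-o(1))k}$. This gives part (ii). \qed

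\appendix
\section{Appendix}

\subsection{Properties of quadratures}

\begin{lemma}\label{LA1}
{\rm(i)} We have $D(H)=\lim_{L\to\infty}L^{-k}\cN_H(L)\le|H|/\delta(H)$. The functional $D$ is nondecreasing, homogeneous of degree $k$, invariant under orthogonal maps, and continuous.

{\rm(ii)} Let $0<\rho<1$. There is $C=C(H,\rho)$ such that every $H$-quadrature satisfies $\sup_z\mu(z+Q_1)\le C$ and, for every Schwartz function $f$,
\begin{equation}\label{quaderr}
\Big|\int f\,d\mu-\int f\,dx\Big|\le C\sum_{|\alpha|\le k+1}\int_{y\notin2\rho H}|\partial^\alpha\wh f(y)|\,dy .
\end{equation}
\end{lemma}

\begin{proof}
(i) Translates of quadratures are quadratures. As $L'\to\infty$, the cube $Q_{L'}$ contains $(1-o(1))(L'/L)^k$ disjoint translates of any rotated copy of $Q_L$. Hence
\[
\liminf_{L'\to\infty}(L')^{-k}\cN_H(L')\ge L^{-k}\cN_{OH}(L)
\]
for every $L$ and every orthogonal map $O$. This proves both the existence of the limit and the invariance. Monotonicity is clear, homogeneity follows by dilation, and the two together imply continuity.

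If $\mathcal L$ is a packing lattice for $H$, then $\mathcal L\cap\inte2H=\{0\}$. By the Poisson formula, $(\det\mathcal L)^{-1}\sum_{t\in\mathcal L^*}\delta_t$ is an $H$-quadrature. Its nodes have density $\det\mathcal L$, and the infimum of this quantity is $|H|/\delta(H)$.

(ii) For the first bound, test $\mu$ on the translates of a function $f\ge0$ with $f(0)>0$ and $\wh f\in C_c^\infty(\inte2H)$. For the second, take $\gamma\in C_c^\infty(\inte2H)$ equal to $1$ near $2\rho H$, and write $f=f_1+f_2$ with $\wh f_1=\gamma\wh f$. The function $f_1$ is integrated exactly, and $\sup_x\langle x\rangle^{k+1}|f_2(x)|$ is bounded by the right side of \eqref{quaderr}. Now use the first bound.
\end{proof}

\subsection{Properties of symbols}

\begin{lemma}\label{LA2}
Let $f,g$ be symbols, possibly complex, and let $b\to\infty$.
\begin{enumerate}
\item[\rm(i)] We have $\tr\Op(f)=b^d\iint f$. For every bounded operator $E$, $\|E\Op(f)\|_\HS^2=b^d\int\|Ef_\zeta\|^2d\zeta$.
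\item[\rm(ii)] We have $\Op(f)g_\zeta=(f\#g)_\zeta$ and $\Op(f)\Op(g)=\Op(f\#g)$. Here $f\#g$ is supported in a fixed compact subset of $\Omega$, and $f\#g=fg+O(1/b)$ with all derivatives.
\item[\rm(iii)] We have $\|\Op(f)\|\le C_d\sup|f|+o(1)$, where $C_d$ depends only on $d$.
\item[\rm(iv)] Uniformly in $(\nu,s)$,
\[
b^k\int|R(f_\zeta)(\nu,s)|^2d\zeta=\int_{-1}^1R\big(|f(\cdot,r\nu)|^2\big)(\nu,s)\,dr+O(1/b).
\]
\item[\rm(v)] We have $|\Op(f)v|_\beta\le Cb^\beta\|v\|$ for all $v\in L_2$, and
\[
\E|\Op(f)Z|_\beta^2=b^{d+2\beta}\Big(\iint|f|^2|\zeta|^{2\beta}+o(1)\Big).
\]
\end{enumerate}
The remainders in {\rm(ii)} and {\rm(iv)} are uniform over bounded sets of symbols with a common compact support.
\end{lemma}

\begin{proof}
Part (i) follows from the representation $\Op(f)v=\int f_{\omega/b}\,\wh v(\omega)\,d\omega$ and Plancherel's theorem. Let $\wh g(\eta,\zeta)$ denote the Fourier transform in $x$. Then
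\[
(f\#g)(x,\zeta)=\int f(x,\zeta+\eta/b)\,\wh g(\eta,\zeta)\,e_\eta(x)\,d\eta ,
\]
and Taylor's formula gives (ii). Part (iii) is the standard norm bound for semiclassical operators \cite[Theorem 5.1]{Zw}. It is stated there for the Weyl quantization, which differs from $\Op(f)$ by $O(1/b)$ in norm.

For (iv) write $\zeta=r\nu+\eta/b$ with $\eta\in\nu^\perp$, so that $b^kd\zeta=dr\,d\eta$ and
\[
|R(f_\zeta)(\nu,s)|=\Big|\int_{\nu^\perp}f(s\nu+y,\,r\nu+\eta/b)\,e_\eta(y)\,dy\Big| .
\]
Replacing $r\nu+\eta/b$ by $r\nu$ changes the integral by $O(b^{-1}\langle\eta\rangle^{-k-1})$, as integration by parts in $y$ shows. Plancherel's theorem on $\nu^\perp$ then gives (iv).

Finally, the Fourier transform of $\Op(f)v$ at $\eta$ is $\int\wh f(\eta-\omega,\omega/b)\wh v(\omega)\,d\omega$. Its kernel decays rapidly in $\eta-\omega$ and vanishes for $|\omega|>b$. Schur's test gives the first assertion of (v). The expectation in (v) equals $b^d\iint|b\zeta+\eta|^{2\beta}|\wh f(\eta,\zeta)|^2d\eta\,d\zeta$, and dominated convergence gives the second.
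\end{proof}

\end{document}
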